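# A short convergence proof for the stochastic quasi-subgradient method with Bregman projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Li, Yang and Yu introduced a stochastic quasi-subgradient method with Bregman projection for consistent quasi-convex feasibility problems, and established its almost sure convergence and its rates of convergence. We derive both results from one scalar recursion, valid from the first iteration. The proof is self-contained and uses neither martingale theory nor cluster points. We assume a strongly convex Legendre kernel, constraints that are uniformly Hölder continuous on $\mathbb R^n$, suitably bounded stepsizes and weights, and a Hölder-type bounded error bound. The rates are obtained for the root-mean-square distance to the limit point. An example shows that the Hölder condition cannot be imposed on the constraint set alone.

**Keywords.** Bregman distance; Error bound; Fejér monotonicity; Quasi-convex feasibility; Stochastic subgradient method.

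## 1. Introduction

Given closed convex sets $C,V\subseteq\mathbb R^n$ and continuous quasi-convex functions $f_i:\mathbb R^n\to\mathbb R$, $i\in I$, consider the problem of finding a point of
$$S:=\{x\in C\cap V: f_i(x)\le 0\text{ for all } i\in I\}. \tag{1.1}$$
When $I$ is infinite, an algorithm can inspect only a sample of the constraints at each step, and (1.1) is known as the *stochastic quasi-convex feasibility problem* (SQFP).

For convex constraints, projection methods are surveyed in [1], and randomized subgradient methods were analyzed by Polyak [15] and Nedić [12]. Finitely many quasi-convex constraints were treated in [3, 6], and Li, Li and Hu [11] studied the SQFP with Euclidean projections. Hu, Li, Yang and Yu [7] replaced these by Bregman projections. Under an error bound, they obtained almost sure convergence [7, Theorem 4.2] and linear or sublinear rates [7, Theorem 4.3].

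Their proof is the only earlier one of these two theorems known to us. It first shows that the sampled residuals tend to zero, so that the different Hölder exponents can be compared after some index. Convergence is then deduced from the supermartingale convergence theorem and a cluster point argument. The rates come from a second argument.

Related general theories are also available. Kostic and Salzo [10] analyze random Bregman projections onto convex sets through compactness and cluster points. Pischke and Powell [14] obtain rates for stochastic quasi-Fejér monotone sequences through martingale and measurable selection arguments. Yang, Jiang, Liu and Yue [17] study an abstract class of monotone randomized algorithms under error bounds.

The contribution of this paper is a direct proof of both theorems of [7]. It follows a single quantity, the Bregman distance $d_k$ from the $k$th iterate to $S$. Two inequalities hold on every sample path and at every step:

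- the decrease $d_k-d_{k+1}$ dominates a fixed power of the sampled residual;
- all later iterates stay within $\sqrt{8d_k/\sigma}$ of the $k$th one, where $\sigma$ is the strong convexity modulus of the kernel.

The first inequality and the error bound give a recursion for $\mathbb E d_k$. The second turns this recursion into both convergence and rates.

The elementary tools are not new. Lemma 2.1 is due to Konnov [9], and Lemma 2.2 is the standard mirror descent estimate [2, 4]. Both are proved below. The pathwise monotonicity of $d_k$ is also used in [10]. The Cauchy estimate is the Bregman form of a classical fact about Fejér monotone sequences [1, Theorem 2.16]; see also [8, 13]. The recursion for $\mathbb E d_k$ appears, for large $k$, in [7, (4.14)], and we solve it by the usual convexity argument, as in [17, Lemma 3]. What we add is the pathwise estimate in Lemma 4.1(ii), together with the observation that this recursion yields almost sure convergence as well.

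One point of interpretation matters. The Hölder condition is defined and applied on $\mathbb R^n$ in [7, Definition 2.2 and Lemma 2.1], although [7, Assumption 3.1] says "on $C$". We assume it on $\mathbb R^n$. Example 4.1 shows that both theorems are false if it is required only on $C$.

Section 2 contains the notation and two preliminary lemmas, Section 3 recalls the method, and Section 4 proves the theorems.

## 2. Notations and Preliminary Results

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $f^+:=\max\{f,0\}$, and $\mathbb N:=\{1,2,\dots\}$.

### 2.1. Quasi-subdifferential

A function $f:\mathbb R^n\to\mathbb R$ is quasi-convex if its sublevel sets are convex. Its quasi-subdifferential at $x$ is
$$\partial^Q f(x):=\{g:\langle g,y-x\rangle\le0\text{ whenever }f(y)<f(x)\}.$$
We say that $f$ satisfies the Hölder condition of order $\beta\in(0,1]$ with modulus $L>0$ if $|f(x)-f(y)|\le L\|x-y\|^\beta$ for all $x,y\in\mathbb R^n$.

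**Lemma 2.1.** *Let $f$ satisfy this condition, let $f(z)\le0<f(x)$, and let $g\in\partial^Qf(x)$ be a unit vector. Then*
$$(f(x)/L)^{1/\beta}\le\langle g,x-z\rangle .$$

*Proof.* If $0\le t<(f(x)/L)^{1/\beta}$, then $f(z+tg)\le Lt^\beta<f(x)$. Hence $\langle g,z+tg-x\rangle\le0$, that is, $t\le\langle g,x-z\rangle$. Take the supremum over $t$. $\square$

### 2.2. Bregman distance

Throughout, $\varphi$ is a lower semicontinuous, $\sigma$-strongly convex Legendre function with $\sigma>0$. It satisfies $\operatorname{dom}\varphi\subseteq C$ and is continuously differentiable on $\operatorname{int}C\ne\emptyset$. For $x\in\operatorname{int}C$, put
$$D(z,x):=\varphi(z)-\varphi(x)-\langle\nabla\varphi(x),z-x\rangle,\qquad D(S,x):=\inf_{z\in S}D(z,x).$$
Strong convexity gives
$$D(z,x)\ge\tfrac\sigma2\|z-x\|^2. \tag{2.1}$$
For $w\in\mathbb R^n$ and $x\in V\cap\operatorname{int}C$, the Bregman projection is
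$$P_V(w,x):=\operatorname*{arg\,min}_{z\in V}\ \{\langle w,z\rangle+D(z,x)\}.$$
As usual, this is a single point of $V\cap\operatorname{int}C$. Indeed, strong convexity and lower semicontinuity give a unique minimizer. The sum rule shows that $\varphi$ has a subgradient there, and a Legendre function has subgradients only in the interior of its domain [16, Theorems 23.8 and 26.1].

**Lemma 2.2.** *Let $y=P_V(w,x)$ and $z\in V\cap\operatorname{dom}\varphi$. Then*
$$D(z,y)\le D(z,x)-\langle w,x-z\rangle+\frac{\|w\|^2}{2\sigma}.$$

*Proof.* The function $\psi:=\langle w,\cdot-x\rangle+D(\cdot,x)$ differs from $\varphi$ by an affine function, and $y$ minimizes it over $V$. Therefore
$$\psi(z)-\psi(y)=D(z,y)+\langle\nabla\psi(y),z-y\rangle\ge D(z,y).$$
By (2.1), $\psi(y)\ge\langle w,y-x\rangle+\frac\sigma2\|y-x\|^2\ge-\|w\|^2/(2\sigma)$, and the claim follows. $\square$

## 3. Stochastic Quasi-subgradient Method with Bregman Projection

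### 3.1. Stochastic quasi-convex feasibility problem

We suppose that the closed set $S$ in (1.1) is nonempty, and we impose the following condition.

**Assumption 3.1.** Each $f_i$ satisfies the Hölder condition on $\mathbb R^n$ of order $\beta_i\in(0,1]$ with modulus $L_i>0$, where
$$\beta:=\inf_{i\in I}\beta_i>0\quad\text{and}\quad L:=\sup_{i\in I}L_i<\infty .$$

### 3.2. The method

Let $I_1,I_2,\dots$ be independent, identically distributed, nonempty random subsets of $I$, each with at most $M<\infty$ elements.

**Algorithm 3.1** ([7]). Fix $x_1\in V\cap\operatorname{int}C$ and stepsizes with $0<\underline v\le v_k\le\overline v<2\sigma$. At step $k$, choose positive weights $\lambda_{k,i}$, $i\in I_k$, with sum $1$, and unit vectors $g_{k,i}\in\partial^Qf_i(x_k)$. Set
$$a_{k,i}:=\Big(\frac{f_i^+(x_k)}{L_i}\Big)^{1/\beta_i},\qquad w_k:=v_k\sum_{i\in I_k}\lambda_{k,i}a_{k,i}g_{k,i},\qquad x_{k+1}:=P_V(w_k,x_k).$$

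The *sampled residual* is
$$r_k(x):=\sum_{i\in I_k}f_i^+(x).$$
We adopt the usual conventions, implicit in [7]: the residual is jointly measurable in $(I_k,x)$, and $x_k$ is a measurable function of $I_1,\dots,I_{k-1}$. In particular, $x_k$ is independent of $I_k$.

**Remark 3.1.** The stepsizes in [7] obey the stronger restriction $\overline v<\sigma$. The initial point must lie in $\operatorname{int}C$ for the first step to be defined.

## 4. Convergence Analysis

Two further hypotheses are needed.

**Assumption 4.1.** There is $\mu>0$ such that $\lambda_{k,i}\ge\mu$ for all $k\in\mathbb N$ and $i\in I_k$, on every sample path.

**Assumption 4.2.** There is $p\ge\beta/2$ such that every bounded set $B\subseteq V\cap\operatorname{int}C$ admits a constant $\eta>0$ with
$$D(S,x)^p\le\eta\,\mathbb E\,r_1(x)\qquad\text{for all }x\in B. \tag{4.1}$$

**Remark 4.1.** In [7, Assumption 4.2] one has $p\ge\frac12$, and the bound is written with the conditional expectation of $r_k(x)$ given $I_1,\dots,I_{k-1}$. Since the samples are i.i.d., that expectation equals $\mathbb E\,r_1(x)$. The hypothesis of [7] therefore implies Assumption 4.2.

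### 4.1. Basic inequality

Let Assumptions 3.1, 4.1 and 4.2 hold. For any $z\in S$ we have $r_1(x_1)\le ML(1+\|x_1-z\|)$, so (4.1) gives $D(S,x_1)<\infty$. We may thus fix $z_0\in S\cap\operatorname{dom}\varphi$. Put $d_k:=D(S,x_k)$ and define the deterministic constants
$$R:=1+\sqrt{2D(z_0,x_1)/\sigma},\qquad \gamma:=\underline v\Big(1-\frac{\overline v}{2\sigma}\Big),\qquad K:=\frac{(MLR)^{2/\beta}}{\gamma\mu}.$$

**Lemma 4.1.** *Under Assumptions 3.1, 4.1 and 4.2, the following hold on every sample path and for every $k\in\mathbb N$.*

(i) *$\|x_m-z\|^2\le\frac2\sigma D(z,x_k)$ for all $z\in S$ and $m\ge k$. In particular, $\|x_k-z_0\|\le R$.*

(ii) *$r_k(x_k)^{2/\beta}\le K(d_k-d_{k+1})$. In particular, $\{d_k\}$ is nonincreasing.*

*Proof.* Let $s_k:=\sum_{i\in I_k}\lambda_{k,i}a_{k,i}^2$ and $z\in S\cap\operatorname{dom}\varphi$. Lemma 2.1, applied to the indices with $a_{k,i}>0$, gives $\langle w_k,x_k-z\rangle\ge v_ks_k$. Convexity of $\|\cdot\|^2$ gives $\|w_k\|^2\le v_k^2s_k$. Hence, by Lemma 2.2,
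$$D(z,x_{k+1})\le D(z,x_k)-\gamma s_k. \tag{4.2}$$

(i) For $z\in\operatorname{dom}\varphi$, combine (2.1) with (4.2). For other $z$, the right-hand side is infinite.

(ii) Since $s_k$ does not depend on $z$, taking the infimum in (4.2) gives $\gamma s_k\le d_k-d_{k+1}$. Lemma 2.1 and (i) give $a_{k,i}\le\|x_k-z_0\|\le R$. As $R\ge1$ and $\mu a_{k,i}^2\le s_k$, it follows that
$$f_i^+(x_k)=L_i\,a_{k,i}^{\beta_i}\le LR\,a_{k,i}^{\beta}\le LR\,(s_k/\mu)^{\beta/2}\qquad(i\in I_k).$$
Sum over the at most $M$ indices in $I_k$ and raise to the power $2/\beta$. $\square$

The function $D(S,\cdot)$ is an infimum of continuous functions on $\operatorname{int}C$, so $d_k$ is measurable. Also $0\le d_k\le d_1<\infty$. Put
$$u_k:=\mathbb E\,d_k,\qquad q:=2p/\beta\ge1 .$$

**Lemma 4.2.** *Under Assumptions 3.1, 4.1 and 4.2, there is $\rho\in(0,1)$ such that*
$$u_{k+1}\le u_k-\rho\,u_k^q\qquad\text{for every }k\in\mathbb N. \tag{4.3}$$

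*Proof.* All iterates lie in $B:=\{x\in V\cap\operatorname{int}C:\|x-z_0\|\le R\}$. Let $\eta$ be the constant in (4.1) for this set. For each fixed $x\in B$, Jensen's inequality gives
$$D(S,x)^q\le\eta^{2/\beta}\,\mathbb E\big[r_k(x)^{2/\beta}\big].$$
Integrate this with respect to the law of $x_k$, which is independent of $I_k$. By Jensen's inequality, Fubini's theorem and Lemma 4.1(ii), in that order,
$$u_k^q\le\mathbb E\big[d_k^q\big]\le\eta^{2/\beta}\,\mathbb E\big[r_k(x_k)^{2/\beta}\big]\le\eta^{2/\beta}K\,(u_k-u_{k+1}).$$
Take $\rho:=(1+\eta^{2/\beta}K)^{-1}$. $\square$

### 4.2. Global convergence theorem

**Theorem 4.1.** *Let $\{x_k\}$ be generated by Algorithm 3.1, and let Assumptions 3.1, 4.1 and 4.2 hold. Then, with probability 1, $\{x_k\}$ converges to a point $x^*\in S$, and*
$$\|x_k-x^*\|^2\le 8d_k/\sigma\qquad\text{for every }k\in\mathbb N. \tag{4.4}$$

*Proof.* By (4.3), $\rho\sum_ku_k^q\le u_1$, so $u_k\to0$. The nonincreasing sequence $\{d_k\}$ has a nonnegative limit, whose expectation is at most every $u_k$. Hence $d_k\to0$ with probability 1.

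Apply Lemma 4.1(i) to $\|x_m-x_k\|\le\|x_m-z\|+\|x_k-z\|$ and take the infimum over $z\in S$. This gives
$$\|x_m-x_k\|^2\le8d_k/\sigma\qquad(m\ge k).$$
Thus $\{x_k\}$ is a Cauchy sequence whenever $d_k\to0$. Its limit $x^*$ lies in the closed set $S$, because $\operatorname{dist}^2(x_k,S)\le2d_k/\sigma$ by (2.1). Letting $m\to\infty$ gives (4.4). $\square$

### 4.3. Convergence rate analysis

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, there are $c\ge0$ and $\tau\in(0,1)$ such that, for every $k\in\mathbb N$,*
$$\mathbb E\operatorname{dist}(x_k,S)\le\big(\mathbb E\|x_k-x^*\|^2\big)^{1/2}\le
\begin{cases}c\,\tau^k,& 2p=\beta,\\[2pt] c\,k^{-\frac{\beta}{2(2p-\beta)}},&2p>\beta.\end{cases}$$

*Proof.* The first inequality holds because $x^*\in S$ almost surely. By (4.4), the middle term is at most $(8u_k/\sigma)^{1/2}$.

If $q=1$, then (4.3) gives $u_k\le(1-\rho)^{k-1}u_1$, and we take $\tau:=\sqrt{1-\rho}$.

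If $q>1$, we may suppose that $u_k>0$. For $j<k$, convexity of $t\mapsto t^{1-q}$ and (4.3) give
$$u_{j+1}^{1-q}-u_j^{1-q}\ge(q-1)\,u_j^{-q}(u_j-u_{j+1})\ge(q-1)\rho .$$
Summing yields $u_k^{1-q}\ge bk$, where $b:=\min\{u_1^{1-q},(q-1)\rho\}$. Hence $u_k\le(bk)^{-1/(q-1)}$, and $1/(q-1)=\beta/(2p-\beta)$. $\square$

**Remark 4.2.** Theorems 4.1 and 4.2 contain [7, Theorems 4.2 and 4.3], with the same exponents. They also allow stepsizes with $\overline v<2\sigma$ and orders $p\ge\beta/2$, and they bound the distance to the limit point.

The proof dispenses with the supermartingale theorem, the cluster point argument, the power-sum inequality [7, Lemma 2.2], and the selection of a nearest point in $S$. It also dispenses with the threshold $N$ of [7, Lemma 4.2]. That threshold comes from a pathwise limit and so may depend on the sample path, whereas all constants above are deterministic.

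The following example plays no part in the proofs. It justifies our reading of Assumption 3.1. The related failure of Lipschitz extension for quasi-convex functions is studied in [5].

**Example 4.1** (The Hölder condition on $C$ alone is insufficient). Write $x=(s,t)\in\mathbb R^2$, let $\varepsilon:=e^{-10}$, and put
$$C:=\{|t|\le\varepsilon s+\tfrac12\},\qquad V:=\{|t|\le\varepsilon s\le1\}\subseteq\operatorname{int}C .$$
Let every $I_k$ be a singleton, and let every $f_i$ equal
$$f:=-\log\max\{h,\varepsilon^2\},\qquad h(s,t):=\frac{1+\varepsilon s-|t|}{1+|s|}.$$
The function $f$ is continuous and quasi-convex on $\mathbb R^2$, since $\{h\ge\alpha\}$ is convex for every $\alpha>0$. On $C$ the numerator of $h$ is at least $\frac12$, so $f$ is Lipschitz there with modulus $1+2\sqrt{1+\varepsilon^2}<4$. Take $\beta_i=1$ and $L_i=4$.

Let $\theta(u):=((1/u-2)^+)^2$ for $u>0$ and $\theta(u):=+\infty$ otherwise, and set
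$$\varphi(x):=\tfrac12\|x\|^2+\theta(\varepsilon s+\tfrac12-t)+\theta(\varepsilon s+\tfrac12+t).$$
This is an admissible kernel with $\sigma=1$, and $D(z,x)=\frac12\|z-x\|^2$ for $z,x\in V$. We have $f(0)=0$, and on $V$,
$$f=-\log h\ge1-h\ge\frac{(1-\varepsilon)s}{1+s}\ge\frac\varepsilon4\|x\| .$$
Thus $S=\{0\}$, and the error bound holds on all of $C\cap V$ with $p=\frac12$.

At the points $y_\pm:=(1/\varepsilon,\pm(1-\varepsilon))\in V$ we have $h=\varepsilon$ and $f=10$. Since $\{f<10\}\subseteq\{|t|<1-\varepsilon\}$, the vector $(0,\pm1)$ belongs to $\partial^Qf(y_\pm)$. With $v_k\equiv\frac45(1-\varepsilon)<\sigma$, the algorithm sends $y_\pm$ to
$$y_\pm-\tfrac{10}{4}\,v_k\,(0,\pm1)=y_\mp .$$
Started at $y_+$, it alternates between two infeasible points forever.

## References

[1] H. H. Bauschke and J. M. Borwein, On projection algorithms for solving convex feasibility problems, SIAM Review, 38 (1996), 367–426.

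[2] A. Beck and M. Teboulle, Mirror descent and nonlinear projected subgradient methods for convex optimization, Operations Research Letters, 31 (2003), 167–175.

[3] Y. Censor and A. Segal, Algorithms for the quasiconvex feasibility problem, Journal of Computational and Applied Mathematics, 185 (2006), 34–50.

[4] G. Chen and M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, SIAM Journal on Optimization, 3 (1993), 538–543.

[5] C. A. De Bernardi and L. Veselý, Extending quasiconvex functions from uniformly convex sets, arXiv:2603.05206, 2026.

[6] Y. Hu, G. Li, C. K. W. Yu, and T. L. Yip, Quasi-convex feasibility problems: Subgradient methods and convergence rates, European Journal of Operational Research, 298 (2022), 45–58.

[7] Y. Hu, J. Li, C. Yang, and C. K. W. Yu, Stochastic quasi-subgradient methods with Bregman projection for stochastic quasi-convex feasibility problems, Journal of Nonlinear and Variational Analysis, 10 (2026), 687–701.

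[8] U. Kohlenbach, G. López-Acedo, and A. Nicolae, Moduli of regularity and rates of convergence for Fejér monotone sequences, Israel Journal of Mathematics, 232 (2019), 261–297.

[9] I. V. Konnov, On convergence properties of a subgradient method, Optimization Methods and Software, 18 (2003), 53–62.

[10] V. Kostic and S. Salzo, The method of Bregman projections in deterministic and stochastic convex feasibility problems, arXiv:2101.01704, 2021.

[11] G. Li, M. Li, and Y. Hu, Stochastic quasi-subgradient method for stochastic quasi-convex feasibility problems, Discrete & Continuous Dynamical Systems - S, 15 (2022), 713–725.

[12] A. Nedić, Random algorithms for convex minimization problems, Mathematical Programming, 129 (2011), 225–253.

[13] N. Pischke, Generalized Fejér monotone sequences and their finitary content, arXiv:2312.01852, 2023.

[14] N. Pischke and T. Powell, Convergence guarantees for stochastic algorithms solving non-unique problems in metric spaces, arXiv:2605.06129, 2026.

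[15] B. T. Polyak, Random algorithms for solving convex inequalities, Studies in Computational Mathematics, 8 (2001), 409–422.

[16] R. T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

[17] Z. Yang, L. Jiang, T. Liu, and M.-C. Yue, An error bound-based convergence analysis framework for a class of randomized algorithms, arXiv:2603.17438, 2026.
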